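# Do Gibbs Posteriors Reduce Meta-Overfitting? PAC-Bayes Bounds for Deterministic Gaussian Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning uses a finite number of related tasks to infer a prior for future tasks. Rezazadeh (2022) suggested that Gibbs posteriors may reduce the overfitting of this prior. We prove that they can, by a polynomial factor in the number of tasks. Consider an arbitrary bounded loss and a single learned Gaussian prior at KL divergence $D$ from a reference prior. When the mean is learned, order $D$ tasks suffice for the training objective to certify the Gibbs base-learner, in every dimension. A base-learner that minimizes the same objective over factorized Gaussians can still overfit with $D^{4/3-\varepsilon}$ tasks. When the covariance is also learned, we prove a dimension-free bound for the Gibbs base-learner with a single square root. It contains the product of the task-level and covariance divergences, and we show that this term is necessary up to logarithmic factors.

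## 1 Introduction

A learning algorithm needs an *inductive bias* in order to generalize from few examples. *Meta-learning* infers this bias from related tasks (Baxter, 2000). In the PAC-Bayes formulation, the bias is a prior over model parameters, and a *base-learner* converts the prior and the data of one task into a posterior. A prior can work well on the observed tasks and poorly on new ones, which is called *meta-overfitting*.

Rezazadeh (2022) bounded the resulting generalization gap by a single square root, and observed less meta-overfitting when minimizing this bound. The proposed explanation was that the objective leads to Gibbs posteriors. However, the algorithm in that paper uses factorized Gaussian posteriors, and its bounds hold for all base-learners alike. This raises the question: *does the number of tasks needed to prevent meta-overfitting depend on whether the base-learner is Gibbs?*

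We answer this question for a meta-learner that outputs one Gaussian prior, without randomizing it.

**Related Work.** The bounds of Pentina and Lampert (2014), Amit and Meir (2018), Guan and Lu (2022), Rezazadeh (2022), Zakerinia et al. (2024) and Zakerinia and Lampert (2025) concern a prior or an algorithm drawn from a *hyper-posterior*. Rothfuss et al. (2021) and Riou et al. (2023) use the log-partition function of the Gibbs base-learner, as we do. Riou et al. also ask whether their fast rate survives a variational approximation. Their question concerns randomized priors and differs from ours. Dimension-free results for deterministic hyperparameters are known for linear models with convex losses (Maurer, 2009; Denevi et al., 2019). We are not aware of a published counterpart for arbitrary bounded losses.

Our upper bounds use reverse hypercontractivity (Borell, 1982), the sampling of spherical sets by equators (Klartag and Regev, 2011), and PAC-Bayes chaining (Audibert and Bousquet, 2007). The separation borrows the idea of a proof of proximity (Ben-Sasson et al., 2006). The covariance lower bound uses one coordinate for each subset of tasks, in the manner of Shalev-Shwartz et al. (2010).

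**Contributions.**

- We give a general bound for a deterministic Gaussian prior and the Gibbs base-learner, with classic and fast-rate forms (Sections 3 and 4).
- We prove that the bound fails for the factorized Gaussian base-learner, even with polynomially more tasks (Section 5).
- We determine, up to logarithmic factors, the additional term caused by learning the covariance (Section 6).

## 2 Notations, Definitions and Methods

The model space is $\mathbb R^d$, and the loss $\ell(w,z)\in[0,1]$ is only assumed to be measurable. The KL divergence is $\mathrm D(\cdot\|\cdot)$. We write $P(g)=\int g\,dP$ and $[n]=\{1,\dots,n\}$. The letter $C$ denotes absolute constants that may change between lines.

### 2.1 Conventional single-task learning

A task $T$ provides a data set $S$ of $M$ i.i.d. samples. Let $L_T(w)$ and $L_S(w)$ be the expected and empirical losses, and let $L_T(Q)$ and $L_S(Q)$ be their averages under a posterior $Q$. For a prior $P$ and an inverse temperature $\beta>0$, define

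$$J_\beta(S,P)=\min_Q\Big\{L_S(Q)+\frac{\mathrm D(Q\|P)}{\beta}\Big\}=-\frac1\beta\log P\big(e^{-\beta L_S}\big).\tag{1}$$

This quantity lies in $[0,1]$ and is nonincreasing in $\beta$. The *Gibbs base-learner* returns the minimizer $Q_\beta(S,P)\propto e^{-\beta L_S}P$. The *factorized base-learner* minimizes the same objective over Gaussians with diagonal covariance.

### 2.2 Meta-learning

The meta-learner observes data sets $S_1,\dots,S_N$ from $N$ i.i.d. tasks and outputs $P=\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$. The reference prior is $P_0=\mathcal N(0,I)$. We have $\mathrm D(P\|P_0)=D_\mu+D_\Sigma$, where

$$D_\mu=\tfrac12\|\mu\|^2,\qquad D_\Sigma=\tfrac12(\operatorname{tr}\Sigma-d-\log\det\Sigma).$$

The *meta-generalization loss* of a base-learner is its expected loss after training on a new task. For the Gibbs base-learner it is

$$\mathcal L_\beta(P)=\mathbb E_{T,S}\,L_T\big(Q_\beta(S,P)\big).$$

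For posteriors $Q_1,\dots,Q_N$ on the observed tasks, the meta-training loss and the task-level complexity are

$$\hat L=\frac1N\sum_{i=1}^NL_{S_i}(Q_i),\qquad \bar k=\frac1N\sum_{i=1}^N\mathrm D(Q_i\|P).$$

Our upper bounds hold for arbitrary $Q_i$, so they can be evaluated without computing a Gibbs posterior.

We also use Catoni's (2007) function $\Phi_\lambda(p)=-\lambda^{-1}\log(1-p+pe^{-\lambda})$. It is convex and increasing on $[0,1]$, and

$$\Phi_\lambda(p)\ge p-\lambda/8,\qquad \Phi_\lambda(p)\ge(1-\lambda/2)p.\tag{2}$$

## 3 General PAC-Bayes Bounds for Deterministic Priors

As in Germain et al. (2009) and Rezazadeh (2022), we compare losses through a convex function. Let $F(a,b)$ be jointly convex on $[0,1]^2$, nondecreasing in $a$ and nonincreasing in $b$. Set

$$\Upsilon=\sup_{p\in[0,1]}\mathbb E\,e^{F(p,\,\mathrm{Bin}(N,p)/N)}.$$

**Theorem 3.1 (General bound).** Fix $\beta\ge1$, $\eta\in(0,1]$, $\delta\in(0,1)$, and one of the following classes of priors:

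1. all $\mathcal N(\mu,I)$, with $K=(1+1/\eta)D_\mu$;
2. all $\mathcal N(\mu,\Sigma)$, with $K=C\eta^{-1}\big(D_\mu+\beta\log(2\beta)D_\Sigma\big)$.

With probability at least $1-\delta$, for all $P$ in the class and all $Q_1,\dots,Q_N$,

$$F\Big(\Phi_{\beta/M}\big(\mathcal L_\beta(P)\big),\ \min\big\{1,\hat L+(1+\eta)\bar k/\beta\big\}\Big)\le K+\log\frac\Upsilon\delta .$$

*Proof.* See Appendix A.

**Corollary 3.2.** In the same setting, for $N\ge8$, with probability at least $1-\delta$,

$$\mathcal L_\beta(P)\le\hat L+(1+\eta)\frac{\bar k}\beta+\frac\beta{8M}+\sqrt{\frac{K+\log(2\sqrt N/\delta)}{2N}}.\tag{3}$$

For fixed $\lambda\in(0,2)$ and $\beta<2M$, with probability at least $1-\delta$,

$$\mathcal L_\beta(P)\le\frac{1}{(1-\frac\lambda2)(1-\frac\beta{2M})}\Big(\hat L+(1+\eta)\frac{\bar k}\beta+\frac{K+\log(1/\delta)}{\lambda N}\Big).\tag{4}$$

*Proof.* See Appendix A.

For $\Sigma=I$ and $\eta=1$, the environment-level complexity is the ridge penalty $K=\|\mu\|^2$.

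## 4 Comparison with Existing Results

Table 1 compares the rates. Here $K_{\mathrm h}$ is the divergence between a hyper-posterior and a hyper-prior.

| Bound | Certified prior | Bound on the gap, up to logarithms |
|---|---|---|
| Rezazadeh (2022) | random | $\sqrt{(1/N+1/M)(K_{\mathrm h}+\bar k)}$ |
| Zakerinia et al. (2024) | random | $\sqrt{K_{\mathrm h}/N}+\sqrt{\bar k/M}$ |
| (3), with tuned $\beta$ | $\mathcal N(\mu,I)$ | $\sqrt{D_\mu/N}+\sqrt{\bar k/M}$ |
| Theorem 6.1 | $\mathcal N(\mu,\Sigma)$ | $\sqrt{(D_\mu+D_\Sigma)/N+\bar k(1/M+D_\Sigma/N)}$ |

*Table 1. The first two rows hold for every base-learner, and the last two for the Gibbs base-learner.*

For a deterministic prior and a non-atomic hyper-prior, $K_{\mathrm h}=\infty$. For isotropic Gaussian hyper-distributions with fixed unequal variances, $K_{\mathrm h}$ grows linearly in $d$. Equal variances remove this dependence from $K_{\mathrm h}$, but both the guarantee and the training terms then refer to perturbed priors. Our bounds contain neither $d$ nor a perturbation.

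They rely on the prior being Gaussian. To see this, let the task $t$ be uniform on $[2N]$, let the loss be $\mathbf 1\{w\ne t\}$, and let $P_0$ be uniform on $[2N]$. Take $P$ uniform on $N$ points that include the observed tasks. Then $\mathrm D(P\|P_0)=\log2$, and point-mass posteriors give $\hat L=0$ and $\bar k=\log N$. Nevertheless, $\mathcal L_\beta(P)\ge1/2$ for all $N$, $M$ and $\beta$.

## 5 Meta-Overfitting of Factorized Gaussian Posteriors

The next theorem answers the question of Section 1.

**Theorem 5.1 (Separation).** For every $\varepsilon\in(0,1/4)$, there is a sequence of problems with zero-one loss, with $N\to\infty$, $M\le N^{3/4+\varepsilon}$ and inverse temperatures $\beta=o(M)$, that has the following properties.

(a) With probability $1-o(1)$, there are a prior $P=\mathcal N(\mu,I)$ with $D_\mu\le N^{3/4+\varepsilon}$ and factorized Gaussians $Q_1,\dots,Q_N$ with $\hat L+\bar k/\beta=o(1)$.

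(b) With probability $1-o(1)$, this prior satisfies $\mathcal L_\beta(P)=o(1)$.

(c) For every $\mu$, every base-learner that returns factorized Gaussians $Q$ with $\mathrm D(Q\|\mathcal N(\mu,I))<2M$ has meta-generalization loss at least $1/2-o(1)$.

*Proof.* See Appendix B.

Comparison with $Q=P$ shows that the factorized base-learner has $\mathrm D(Q\|P)\le\beta$, so (c) applies to it. By (a), its meta-training loss vanishes. Hence its generalization gap is at least $1/2-o(1)$, although $N\ge D_\mu^{1/(3/4+\varepsilon)}$. With the same prior and the same temperature, the Gibbs base-learner has vanishing loss.

Since (c) holds for every $\mu$, the failure also occurs when the right-hand side of (3) is minimized exactly over $\mu$ and factorized $Q_i$.

## 6 New PAC-Bayes Bounds for Learned Covariances

The single-square-root bound of Rezazadeh (2022) contains a term $\bar k/N$, which the second row of Table 1 does not need. A term of this kind becomes necessary when variances are learned deterministically.

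**Theorem 6.1 (Classic bound).** Let $\Lambda=\log(3NM)$. With probability at least $1-\delta$, for all Gaussian $P$ and all $Q_1,\dots,Q_N$ with $\bar k<\infty$,

$$\mathcal L_\beta(P)-\hat L\le C\sqrt{(\bar k+1)\Big(\frac1M+\frac{\Lambda^3D_\Sigma}N\Big)+\frac{\mathrm D(P\|P_0)+\log(2\Lambda/\delta)}N},\tag{5}$$

where $\beta$ is the largest integer power of $2$ not exceeding $\sqrt{(\bar k+1)/(1/M+\Lambda^3D_\Sigma/N)}$.

*Proof.* See Appendix C.

**Theorem 6.2 (Necessity of the product term).** Let $1\le D\le s\le N$ and $M\ge1$ be integers. There is a problem in which, with probability at least $1/2$, one can choose a centered factorized Gaussian prior and posteriors such that

$$\hat L=0,\qquad D_\Sigma\le D,\qquad \bar k\le k:=\frac{14s^2}{ND},$$

and, whenever $\min\{\beta,M\}\le s$,

$$\mathcal L_\beta(P)\ge\frac s{16N}\ge\frac1{60}\sqrt{\frac{kD}N}.$$

*Proof.* See Appendix D.

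For $M=s\ge\max\{N/D,\sqrt{ND}\}$, this matches (5) up to logarithmic factors, and it holds at every temperature. In particular, take $s=M=N$ and $1\ll D\ll N$. All other terms in (5) then vanish, while the gap stays above $1/16$.

## 7 Conclusion

For a deterministic Gaussian prior, the posterior family affects how many tasks are needed to prevent meta-overfitting. With a learned mean, order $D_\mu$ tasks suffice for Gibbs posteriors, whereas factorized Gaussians can require nearly $D_\mu^{4/3}$. Learning the covariance adds a term $\sqrt{\bar kD_\Sigma/N}$, even for Gibbs posteriors.

These are worst-case results, and they do not identify the cause of the experimental gains in Rezazadeh (2022). We prove no upper bound for the factorized base-learner, so the optimality of the exponent $4/3$ remains open.

## A Proof of Theorem 3.1 and Corollary 3.2

**Task level.** For each $w$ and $T$, convexity of the exponential gives

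$$\mathbb E_S\exp\{\beta[\Phi_{\beta/M}(L_T(w))-L_S(w)]\}\le1.$$

We integrate over $P$, apply the Donsker–Varadhan inequality with $Q_\beta(S,P)$, and use Jensen's inequality. For every $P$, this gives

$$\Phi_{\beta/M}\big(\mathcal L_\beta(P)\big)\le\mathbb E_{T,S}J_\beta(S,P).\tag{6}$$

**Auxiliary random priors.** We write $P$ as a mixture of priors $P_U$ that are used only in the proof. Fix $\tau\in(0,1/2]$.

- For class 1, let $U\sim\mathcal N(\mu,\tau I)$ and $P_U=\mathcal N(U,(1-\tau)I)$.
- For class 2, let $U=(V,G)$, where $V\sim\mathcal N(\mu,\tau\Sigma)$ and, independently, $G$ has $n$ i.i.d. columns with law $\mathcal N(0,\Sigma)$. Given $U$, let $P_U$ be the law of $V+\sqrt{1-\tau}\,Ga$, with $a$ uniform on the unit sphere of $\mathbb R^n$.

The map $U\mapsto P_U$ does not depend on $P$, and $\mathbb E P_U=P$. Let $\mathcal Q_P$ be the law of $U$. The divergence $\mathrm D(\mathcal Q_P\|\mathcal Q_{P_0})$ equals $D_\mu/\tau$ in class 1 and $D_\mu/\tau+(n+1)D_\Sigma$ in class 2.

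**Lemma A.1.** Let $b>0$ and $\bar b=\max\{1,b\}$. In class 1, put $p=1-\tau$. In class 2, put $p=(1-\tau)^2$ and assume $n\ge C_1\bar b\log(2\bar b)/\tau$, with $C_1$ from Lemma E.3. Then, for every $S$,

$$J_b(S,P)\le\mathbb E_UJ_b(S,P_U)\le J_{pb}(S,P).$$

*Proof.* The first inequality is Jensen's. With $g=e^{-bL_S}$, the second reads $\mathbb E\log P_U(g)\ge p^{-1}\log P(g^p)$. In class 1, this is Lemma E.1. In class 2, let $P'_V=\mathcal N(V,(1-\tau)\Sigma)$. After affine changes of variables, Lemma E.3 and then Lemma E.1 give

$$\mathbb E\log P_U(g)\ge\frac{\mathbb E_V\log P'_V(g^{1-\tau})}{1-\tau}\ge\frac{\log P(g^{p})}{p}.\qquad\square$$

**Environment level.** In class 1, take $\tau=\eta/(1+\eta)$. In class 2, take $\tau=\eta/4$ and $n=\lceil C_1\beta\log(2\beta)/\tau\rceil$. In both cases, $p\ge1/(1+\eta)$ and $\mathrm D(\mathcal Q_P\|\mathcal Q_{P_0})\le K$.

For fixed $u$, the variables $J_\beta(S_i,P_u)$ are i.i.d. in $[0,1]$. Let $\bar J(u)$ be their expectation and $\hat J(u)$ their average. Replacing them by Bernoulli variables of the same mean can only increase the expectation of a convex function. Hence $\mathbb E e^{F(\bar J(u),\hat J(u))}\le\Upsilon$.

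The Markov, Donsker–Varadhan and Jensen inequalities now give, with probability at least $1-\delta$ and for all $P$,

$$F\big(\mathbb E_{\mathcal Q_P}\bar J,\ \mathbb E_{\mathcal Q_P}\hat J\big)\le K+\log(\Upsilon/\delta).$$

By Lemma A.1 and (6), the first argument is at least $\Phi_{\beta/M}(\mathcal L_\beta(P))$. By Lemma A.1 and (1), the second is at most $\min\{1,\hat L+(1+\eta)\bar k/\beta\}$. Monotonicity of $F$ proves the theorem.

For (3), take $F(a,b)=2N(a-b)_+^2$. Pinsker's inequality and the bound $\mathbb Ee^{N\,\mathrm{kl}(\mathrm{Bin}(N,p)/N\,\|\,p)}\le2\sqrt N$ for $N\ge8$ (Maurer, 2004) give $\Upsilon\le2\sqrt N$. For (4), take $F(a,b)=\lambda N(\Phi_\lambda(a)-b)$, for which $\Upsilon=1$. In both cases we finish with (2). $\square$

## B Proof of Theorem 5.1

The prior mean will store an error-correcting encoding of one bit per task. Solving a task requires shifting the mean so that it also displays the decoding of that bit. Most coordinates are far below the noise level. The loss can nevertheless check the decoding, by estimating a polynomial of degree four in the mean.

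**Step 1: parameters.** Fix a large power $A$ of $16$, and let $a=A/8$. By Hoeffding's inequality, a Hamming ball of radius $A/4$ contains at most a fraction $e^{-a}$ of $\{0,1\}^A$. Greedy selection therefore gives a code $E:\{0,1\}^a\to\{0,1\}^A$ with distance greater than $A/4$.

Let $h\to\infty$, and set

$$N=(a/2)^h,\quad \Theta=32^hA^{3h/4},\quad \beta=2^h\Theta,\quad M=4^h\Theta,\quad R=128\cdot4^hM.$$

The ratio $\log R/\log N$ tends to $(\log512+\frac34\log A)/\log(A/16)$. We choose $A$ so that this limit is below $3/4+\varepsilon$. Constants $c_A$ and $C_A$ depend only on $A$.

**Step 2: the polynomial.** A task is a uniform pair $(\iota,e)\in[a]^h\times\{0,1\}$, and each of its samples equals this pair.

Consider the complete $A$-ary tree of depth $h$. Write $|\nu|$ for the depth of a node $\nu$, and $\nu c$, $c\in[A]$, for its children. Each non-root node has a real variable $x_\nu$, and at the root we put $x_\varnothing=e$. Each internal node also has variables $z_{\nu,u}$ for $u\in\{0,1\}^a$. Let $\xi$ denote the vector of all variables.

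For $|\nu|=j<h$, define

$$p_\nu=\sum_uz_{\nu,u}^2(1-z_{\nu,u})^2+\Big(1-\sum_uz_{\nu,u}\Big)^2+\Big(x_\nu-\sum_uz_{\nu,u}u_{\iota_{j+1}}\Big)^2+\sum_{c}\Big(x_{\nu c}-\sum_uz_{\nu,u}E(u)_c\Big)^2,$$

and let $p_{\iota,e}=\sum_{|\nu|<h}A^{-|\nu|}p_\nu$.

*Zeros.* Given a table $y:[a]^h\to\{0,1\}$, define tables $y_\nu:[a]^{h-|\nu|}\to\{0,1\}$ recursively by

$$y_\varnothing=y,\qquad y_{\nu c}(\cdot)=E\big((y_\nu(r,\cdot))_{r\in[a]}\big)_c.$$

For an index $\iota$ and $|\nu|=j$, set $x_\nu=y_\nu(\iota_{j+1},\dots,\iota_h)$. Set $z_{\nu,u}=1$ for $u=(y_\nu(r,\iota_{j+2},\dots,\iota_h))_{r\in[a]}$, and $z_{\nu,u}=0$ otherwise. This assignment, denoted $\xi(y,\iota)$, is a zero of $p_{\iota,y(\iota)}$. Its leaf values do not depend on $\iota$.

*Approximate zeros.* If $p_\nu$ is small, its first two terms force $z_{\nu,\cdot}$ to be near a standard basis vector. Hence there is $c_A\in(0,1)$ with the following property. If $p_\nu<c_A$, then some $u$ satisfies $|x_\nu-u_{\iota_{j+1}}|<1/4$ and $|x_{\nu c}-E(u)_c|<1/4$ for all $c$.

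Put $\kappa=c_A4^{-h}/2$, and suppose that $p_{\iota,0}(\xi)\le\kappa$ and $p_{\iota,1}(\xi')\le\kappa$. Say that $\nu$ *disagrees* if $|x_\nu-x'_\nu|>1/2$. Let $q_j$ be the fraction of disagreeing nodes at depth $j$, so that $q_0=1$.

At each depth, at most a fraction $4^{-h}$ of the nodes have $p_\nu\ge c_A$ in either assignment. Every other disagreeing node has different words $u$ in the two assignments, so more than a quarter of its children disagree. Thus $q_{j+1}\ge(q_j-4^{-h})/4$, which gives

$$q_h\ge4^{-h}-4^{-h}/3\ge4^{-h}/2.\tag{7}$$

**Step 3: the loss.** Give each variable $\xi_l$ a scale $\rho_l>0$. We take $\rho_l^2=\Theta A^{-|\nu|}$ for the variables of an internal node $\nu$, and $\rho_l^2=RA^{-h}$ for the leaves. Write $\rho\xi$ for the coordinatewise product.

Obtain $\hat p_\nu(X)$ and $\hat p_{\iota,e}(X)$ by replacing every monomial $\prod_l\xi_l^{n_l}$ with $\prod_l\rho_l^{-n_l}\mathrm{He}_{n_l}(X_l)$. Here $\mathrm{He}_n$ is the monic Hermite polynomial. Let $X\sim\mathcal N(\rho\xi,I)$. The identity $\mathrm{He}_n(m+g)=\sum_r\binom nrm^{n-r}\mathrm{He}_r(g)$ and orthogonality give

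$$\mathbb E\hat p_\nu=p_\nu(\xi),\qquad \operatorname{Var}\hat p_\nu=\sum_{1\le|\alpha|\le4}\frac{(\partial^\alpha p_\nu(\xi))^2}{\alpha!\,\rho^{2\alpha}}.$$

From the form of $p_\nu$, its squared first derivatives are at most $C_A(1+p_\nu^{3/2})$. Its squared higher derivatives are at most $C_A(1+p_\nu)$. For $|\nu|=j$, every variable in $p_\nu$ has $\rho_l^{-2}\le A^{j+1}/\Theta\le A^{1+j/4}32^{-h}$. Therefore

$$\operatorname{Var}\hat p_\nu\le C_A32^{-h}\big[A^{j/4}(1+p_\nu^{3/2})+A^j(1+p_\nu)\big].$$

Write $p=p_{\iota,e}(\xi)$. Polynomials at the same depth use disjoint variables. Also, $\sum_{|\nu|=j}p_\nu\le A^jp$, and so $\sum_{|\nu|=j}p_\nu^{3/2}\le(A^jp)^{3/2}$. It follows that $A^{-j}\sum_{|\nu|=j}\hat p_\nu$ has variance at most $C_A32^{-h}(1+p^2)$. Summing standard deviations over the depths gives

$$\operatorname{Var}\hat p_{\iota,e}\le C_Ah^232^{-h}(1+p^2).$$

Define the loss as $\mathbf 1\{\hat p_{\iota,e}(X)>\kappa/2\}$. Since $\kappa^{-2}\le C_A16^h$, Chebyshev's inequality gives, with $\zeta=C_Ah^22^{-h}$,

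$$p=0\ \Rightarrow\ \mathbb E\ell\le\zeta,\qquad\quad p>\kappa\ \Rightarrow\ \mathbb E\ell\ge1-\zeta.\tag{8}$$

It remains to define $X$ in terms of the model parameter $w$. For each $l$, the parameter has $B=4^hM$ coordinates $w_{l,1},\dots,w_{l,B}$, and $X_l=B^{-1/2}\sum_rw_{l,r}$. Any mean $m$ of $X$ is realized by the parameter mean $(m_l/\sqrt B)_{l,r}$. This correspondence is an isometry.

**Step 4: proof of (a) and (b).** Choose $y$ to agree with the first observed task of each observed index. The expected fraction of tasks whose index occurred earlier is at most $N/a^h=2^{-h}$. With probability $1-o(1)$, all but a fraction $2^{-h/2}$ of the observed tasks therefore satisfy $e=y(\iota)$.

Choose $\mu$ so that the mean of $X$ equals $\rho\xi(y,\iota)$ on the leaves and zero elsewhere. Then $D_\mu\le R/2\le N^{3/4+\varepsilon}$ for large $h$.

For an observed task with index $\iota$, let $Q_i$ have identity covariance and the mean corresponding to $\rho\xi(y,\iota)$. Each internal node has at most two nonzero variables, so $\mathrm D(Q_i\|P)\le h\Theta$. By (8),

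$$\hat L+\bar k/\beta\le2^{-h/2}+\zeta+h2^{-h}.$$

This proves (a). Part (b) follows from (3) with $\eta=1$ and $\delta=1/N$.

**Step 5: proof of (c).** Fix any $P=\mathcal N(\mu,I)$, and let $\theta$ be the mean of $X$ under $P$. Under a factorized Gaussian $Q$, we have $X\sim\mathcal N(m,\operatorname{diag}(v))$, where each $v_l$ is an average of $B$ variances. The Cauchy–Schwarz and Jensen inequalities give

$$\mathrm D(Q\|P)\ge\frac12\|m-\theta\|^2+\frac B2\sum_l(v_l-1-\log v_l).$$

Suppose that $\mathrm D(Q\|P)<2M$. Then $\|m-\theta\|^2<4M$. By Pinsker's inequality, the law of $X$ is also within total variation distance $\sqrt{M/B}=2^{-h}$ of $\mathcal N(m,I)$.

Fix $\iota$. Suppose that both $(\iota,0)$ and $(\iota,1)$ admit such posteriors with loss below $1-\zeta-2^{-h}$, and let $m,m'$ be the two means of $X$. By (8), $p_{\iota,0}(m/\rho)\le\kappa$ and $p_{\iota,1}(m'/\rho)\le\kappa$. By (7), the leaves alone give

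$$\|m-m'\|^2\ge R\,4^{-h}/8=16M.$$

This contradicts $\|m-m'\|<4\sqrt M$. Hence, for each $\iota$, one of the two tasks has loss at least $1-\zeta-2^{-h}$ under every admissible posterior. Averaging over the tasks proves (c). $\square$

## C Proof of Theorem 6.1

We chain the auxiliary priors of Appendix A over several values of $n$. Fix $\beta\ge1$ and an integer $r\ge0$. For $j=0,\dots,r$, set

$$\lambda_j=2^{j-r},\quad \alpha_j=\lambda_j/2,\quad b_j=\beta\min\{1,(r+1)\lambda_j\},\quad n_j=\lceil2C_1\bar b_j\log(2\bar b_j)\rceil,$$

where $\bar b_j=\max\{1,b_j\}$. Use the class 2 construction with $\tau=1/2$ and $n=n_r$. Let $U_j$ consist of $V$ and the first $n_j$ columns of $G$. The divergence between its laws under $P$ and $P_0$ is

$$K_j=2D_\mu+(n_j+1)D_\Sigma\le C\big(\mathrm D(P\|P_0)+b_j\log(2\beta)D_\Sigma\big).$$

With $g=e^{-\beta L_S}$, define

$$\phi_j=-\frac1\beta\log\Big(e^{-\beta}+\sum_{l=0}^j\alpha_l\big(P_{U_l}(g)-e^{-\beta}\big)\Big).$$

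Since $\sum_j\alpha_j\le1$, we have $1=\phi_{-1}\ge\phi_0\ge\dots\ge\phi_r\ge0$. Let $\bar\phi_j$ be the expectation of $\phi_j$ over $U\sim\mathcal Q_P$ and a new data set. Let $\hat\phi_j$ be its expectation over $U$, averaged over $S_1,\dots,S_N$.

Jensen's inequality and $\mathbb EP_{U_l}=P$ give $\bar\phi_r\ge\mathbb EJ_\beta(S,P)$. Since $b_j\le\beta$, we also have $\phi_j\le J_{b_j}(S,P_{U_j})+\beta^{-1}\log(1/\alpha_j)$. Lemma A.1 then gives

$$\hat\phi_j\le\hat L+\frac{4\bar k}{b_j}+\frac{\log(1/\alpha_j)}\beta.\tag{9}$$

The increment $\Delta_j=\phi_{j-1}-\phi_j$ lies in $[0,1]$ and depends only on $(S,U_j)$. For fixed $U_j$, it satisfies $\mathbb Ee^{\lambda\Delta_j}\le\exp((e^\lambda-1)\mathbb E\Delta_j)$. We apply the Markov and Donsker–Varadhan inequalities with failure probability $2^{-j-1}\delta$, and use $\lambda/(e^\lambda-1)\ge1-\lambda/2$. With probability at least $1-\delta$, for all $j$ and $P$,

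$$\bar\phi_{j-1}-\bar\phi_j\ge(1-\alpha_j)(\hat\phi_{j-1}-\hat\phi_j)-\epsilon_j,\qquad \epsilon_j=\frac{K_j+\log(2^{j+1}/\delta)}{\lambda_jN}.$$

Summing over $j$, and using $\alpha_{j+1}-\alpha_j=\alpha_j$ and $1-\alpha_r=\alpha_r$, we obtain

$$\bar\phi_r\le\alpha_0+\sum_j\alpha_j\hat\phi_j+\sum_j\epsilon_j.$$

The definitions give

$$\sum_j\frac{\alpha_j}{b_j}\le\frac3{2\beta},\qquad \sum_j\alpha_j\log\frac1{\alpha_j}\le2,\qquad \sum_j\frac{b_j}{\lambda_j}\le(r+1)^2\beta.$$

Combining these with (9), (6) and (2) yields

$$\mathcal L_\beta(P)-\hat L\le\frac{6\bar k+2}\beta+\frac\beta{8M}+C(r+1)^2\log(2\beta)\frac{\beta D_\Sigma}N+2^{-r}+C2^r\,\frac{\mathrm D(P\|P_0)+\log(2/\delta)}N.\tag{10}$$

Take a union bound over $0\le r\le\log_2N$ and the powers of two $\beta\in[1,M]$. There are at most $C\Lambda^2$ such pairs. Put

$$x=\frac1M+\frac{\Lambda^3D_\Sigma}N,\qquad y=\frac{1+\mathrm D(P\|P_0)+\log(2\Lambda/\delta)}N.$$

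For all these pairs simultaneously, (10) bounds the gap by $C\big((\bar k+1)/\beta+\beta x+2^{-r}+2^ry\big)$.

If $(\bar k+1)x\ge1$ or $y\ge1$, then (5) is trivial. Otherwise $1\le\sqrt{(\bar k+1)/x}\le M$, so the stated $\beta$ belongs to the grid. Choosing $r$ with $2^r\le y^{-1/2}<2^{r+1}$ proves (5). $\square$

## D Proof of Theorem 6.2

Each task type $t\in[4s]$ has probability $1/(4N)$. The remaining probability goes to a task with identically zero loss. A sample of type $t$ is $(t,x)$, with $x$ uniform on $[2M]$.

The parameter has a coordinate $w_I$ for each $I\subseteq[4s]$ and a coordinate $w'_x$ for each $x\in[2M]$. Define

$$A_t=\{w:\ w_I\ge\sqrt{10s}\text{ for some }I\ni t\},\qquad \ell(w,(t,x))=\mathbf 1\{w\notin A_t,\ w'_x>0\}.$$

**Observed tasks.** By Markov's inequality, with probability at least $1/2$, at most $2s$ observed tasks are nontrivial. Let $\hat I$ be the set of their types. Let $P$ be centered, with variance $2D$ in coordinate $w_{\hat I}$ and variance $1$ elsewhere. Then $D_\Sigma\le D$.

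Use $Q_i=P$ on trivial tasks and $Q_i=P(\cdot\mid w_{\hat I}\ge\sqrt{10s})$ on the others, so that $\hat L=0$. The standard normal tail at $u\ge0$ is at least $e^{-u^2}/4$. Thus each nonzero divergence is at most $5s/D+\log4\le7s/D$, which gives $\bar k\le k$.

**New tasks.** For $t\notin\hat I$, a union bound gives $P(A_t)\le2^{4s}e^{-5s}\le e^{-2s}$. On the other hand,

$$P(e^{-\beta L_S})\ge\max\{e^{-\beta},2^{-M}\}\ge e^{-s}.$$

The Gibbs posterior therefore gives $A_t$ mass at most $e^{-s}\le1/2$.

At least half of the values of $x$ are absent from $S$. For these, $w'_x$ remains symmetric and independent of the other coordinates under the posterior. The task loss is thus at least $1/8$. The types outside $\hat I$ have total probability at least $s/(2N)$, so $\mathcal L_\beta(P)\ge s/(16N)$. $\square$

## E General Lemmas

Let $\gamma=\mathcal N(0,I)$. For all $p>0$, we write $\|f\|_p=(\int|f|^p)^{1/p}$ under the relevant probability measure.

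**Lemma E.1 (Borell, 1982; the case of exponent zero).** Let $g$ be bounded and bounded away from zero, let $\tau\in(0,1)$, and let $X,Y\sim\gamma$ be independent. Then

$$\mathbb E_X\log\mathbb E_Y\,g(\sqrt\tau X+\sqrt{1-\tau}\,Y)\ge\log\|g\|_{L^{1-\tau}(\gamma)}.$$

We need an analogue for random subspaces. Let $\sigma$ be the uniform measure on the unit sphere of $\mathbb R^m$. Let $f=\sum_jf_j$ be the expansion of $f$ into spherical harmonics, and let $\mathcal Rf(y)$ be the average of $f$ over the equator orthogonal to $y$. We use two known facts.

- Beckner (1992): $\|\sum_jr^jf_j\|_q\le\|f\|_p$ for $1<p\le q<\infty$ and $0\le r\le\sqrt{(p-1)/(q-1)}$.
- The Funk–Hecke formula: $\mathcal Rf=\sum_{i\ge0}\omega_if_{2i}$, where $\omega_i=(-1)^i\prod_{l=1}^i\frac{2l-1}{m+2l-3}$. In particular, $|\omega_i|$ is nonincreasing and $|\omega_i|\le(2i/m)^i$.

Step 1 below follows the method of Klartag and Regev (2011). Steps 2 and 3 turn it into a reverse hypercontractive inequality.

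**Lemma E.2.** There are absolute constants $C_0,C_2$ with the following property. If $b\ge1$, $m\ge C_0b\log(2b)$ and $e^{-b}\le f\le1$, then

$$\int\log\mathcal Rf\,d\sigma\ge\log\|f\|_{1-C_2b/m^2}.$$

*Proof. Step 1.* Let $B\in[1,2b]$ be an integer, let $0\le v\le e^B$, and suppose that $\nu=\int v\le1$. Put $s=2eB/m$, which is at most $1/24$ for large $C_0$.

For $1\le i<B$, Beckner's inequality with $p=1+i/B$ and $q=2$ gives

$$(i/B)^i\|v_{2i}\|_2\le\|v\|_p\le e^i\sqrt\nu,\qquad\text{so}\qquad\|\omega_iv_{2i}\|_2\le s^i\sqrt\nu.$$

The remaining part $\sum_{i\ge B}\omega_iv_{2i}$ has $L^2$ norm at most $|\omega_B|e^{B/2}\sqrt\nu\le s^B\sqrt\nu$. Hence

$$\|\mathcal Rv-\nu\|_2\le CB\sqrt\nu/m.\tag{11}$$

Now take $q=1+1/(24s)\ge2$. Beckner's inequality also gives $\|v_{2i}\|_q\le(q-1)^i\|v_{2i}\|_2$, so the part with $1\le i<B$ has $L^q$ norm at most $\sqrt\nu/23$. Applying Markov's inequality at level $1/8$ to both parts yields

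$$\sigma(|\mathcal Rv-\nu|>1/4)\le\nu\big(e^{-1/(24s)}+64s^{2B}\big)\le C\nu/m^2.\tag{12}$$

The last inequality uses $m\ge C_0b\log(2b)$ for the first term, and $s^{2B}\le s^24^{1-B}\le4e^2/m^2$ for the second.

*Step 2.* Let $h=f/\int f$, so that $e^{-b}\le h\le e^b$. Let $\psi(t)=t\log t-t+1$ and $H=\int\psi(h)$. Write $h-1=u+v$, where $u=\min\{h,2\}-1$ and $v=(h-2)_+$, and let $\nu=\int v=-\int u$.

We have $\min\{1,(t-1)^2\}\le C\psi(t)$ for $t>0$, and $t\log t\le C\psi(t)$ for $t\ge2$. Thus $\|u\|_2^2\le CH$ and $\nu\le CH$. Since $|\omega_1|=1/(m-1)$,

$$\|\mathcal Ru+\nu\|_2\le C\sqrt H/m.\tag{13}$$

Split $v$ according to the smallest $B\in\{1,2,4,\dots\}$ with $h\le e^B$, and let $\nu_B$ be the integrals of the pieces. Only values $B\le2b$ occur. On the support of each piece, $\log h\ge B/2$, so $\sum_BB\nu_B\le CH$. By (11) and the Cauchy–Schwarz inequality,

$$\|\mathcal Rv-\nu\|_2\le\frac Cm\sum_BB\sqrt{\nu_B}\le\frac{C\sqrt{bH}}m.$$

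It follows that $Y=\mathcal Rh-1$ has mean zero and $\|Y\|_2^2\le CbH/m^2$. Moreover, (13) and (12) with $B=\lceil b\rceil$ give $\sigma(Y<-1/2)\le CH/m^2$.

We have $\log(1+Y)\ge Y-Y^2$ where $Y\ge-1/2$, and $\log(1+Y)\ge-b\ge Y-b$ elsewhere. Therefore, for an absolute constant $C_2$,

$$\int\log\mathcal Rh\ge-\epsilon H/3,\qquad\epsilon=C_2b/m^2.\tag{14}$$

*Step 3.* Enlarge $C_0$ so that $\epsilon b\le1/2$. Let $\chi(t)=(1-\epsilon)t+\epsilon-t^{1-\epsilon}$. Both $\chi$ and $\psi$ vanish at $1$ together with their first derivatives, and $\chi''\ge\epsilon(1-\epsilon)\psi''/3$ on $(0,e^b]$. Hence

$$1-\int h^{1-\epsilon}=\int\chi(h)\ge\epsilon(1-\epsilon)H/3.$$

This gives $\log\|h\|_{1-\epsilon}\le-\epsilon H/3$. The claim follows from (14) and homogeneity. $\square$

**Lemma E.3.** There is an absolute constant $C_1$ with the following property. Let $b\ge1$, $\tau\in(0,1/2]$ and $n\ge C_1b\log(2b)/\tau$. Let $g:\mathbb R^d\to[e^{-b},1]$ be Borel, and let $G_n$ be a standard Gaussian $d\times n$ matrix. Then

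$$\mathbb E\log\int g(G_na)\,d\sigma(a)\ge\log\|g\|_{L^{1-\tau}(\gamma)}.$$

*Proof.* For $p\in(0,1]$, let

$$\Psi_m(p)=\frac1p\,\mathbb E\log\int g^p(G_ma)\,d\sigma(a).$$

This is nondecreasing in $p$. The restriction of $G_m$ to an independent uniform hyperplane is a copy of $G_{m-1}$. Applying Lemma E.2 to $a\mapsto g^p(G_ma)$ therefore gives, for $m>n$,

$$\Psi_{m-1}(p)\ge\Psi_m\big(p(1-C_2b/m^2)\big).$$

For large $C_1$, we have $\prod_{m>n}(1-C_2b/m^2)\ge1-C_2b/n\ge1-\tau$. Thus $\Psi_n(1)\ge\Psi_m(1-\tau)$ for all $m>n$.

It remains to let $m\to\infty$. For unit vectors $a,a'$, the vectors $G_ma$ and $G_ma'$ are standard Gaussian with correlation $\langle a,a'\rangle$. By the Hermite expansion, the covariance of $g^{1-\tau}(G_ma)$ and $g^{1-\tau}(G_ma')$ is at most $|\langle a,a'\rangle|$. Hence $\int g^{1-\tau}(G_ma)\,d\sigma(a)$ has mean $\gamma(g^{1-\tau})$ and variance at most $m^{-1/2}$. The logarithm is Lipschitz on $[e^{-b},1]$, so $\Psi_m(1-\tau)\to\log\|g\|_{L^{1-\tau}(\gamma)}$. $\square$
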